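# Dissipative Control of Linear Time-Delay Systems without Input Memory: Minimal Controller Memory and Optimal Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Zheng, Wang and Xiao design dissipative controllers made of pointwise and distributed delays of the state, and leave open their use on plants with input delays. We determine what these controllers can achieve when the $p$ linearly independent inputs share one pointwise delay $h$. The plant is spectrally stabilizable and may have arbitrary retarded state delays. The controller is linear, reads the last $L$ time units of the state, and does not store past inputs.

We prove that the infimal stabilizing memory is $L^*=\Lambda(h)/p+O(h+1)$, where $-\Lambda(h)$ is the bottom of the spectrum of an explicit integral operator formed from the unstable characteristic roots. If the spectral abscissa $\alpha$ is positive, $L^*$ has exact order $e^{\alpha h}$.

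Suppose also that the disturbance reaches all input directions and that the regulated output contains the state and the input. We bound the logarithm of the optimal $\mathcal L^2$ gain $\gamma^*$ on both sides by one convex program. For $\alpha>0$, $h\to\infty$ and $L^*/L\to\theta\in(0,1)$, we obtain
$$\log\gamma^*\sim\frac{L}{2h}\log\frac{L}{L-L^*}.$$
With unlimited memory, $\log\gamma^*\sim L^*/(2h)$. The optimal gain is therefore doubly exponential in the delay, whereas predictors, which store past inputs, attain a singly exponential gain.

## 1. Introduction and Review

A stabilizable linear time-delay system (LTDS) whose delays act only on the state can be stabilized by a feedback
$$u(t)=\sum_i K_ix(t-\tau_i)+\int_0^L\widetilde K(\tau)x(t-\tau)\,d\tau,\qquad 0\le\tau_i\le L, \tag{1}$$
whose memory $L$ is the largest delay of the plant [3]. Feng, Zheng, Wang and Xiao [1] compute dissipative controllers of this form by semidefinite programming. Their Remark 12 explains that the method does not extend to plants with input delays, and leaves that synthesis problem open. Two questions precede any computation there: how long must the memory be, and what performance can it deliver? The following lines of research bear on them.

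**Predictors/Time Domain:** Finite spectrum assignment and reduction [4, 5] remove an input delay by integrating past inputs. They leave the class (1), and so do not show what is lost by staying inside it.

**Krasovskiĭ Functionals/Time Domain:** Matrix and operator inequalities give sufficient synthesis conditions for many controller structures [1, 6–8]. Converse theorems such as [9] show that a stable system has a certificate. They do not decide whether a controller of given memory exists.

**Limits of Fixed Structures/Frequency Domain:** For a first-order plant with pole $a>0$, proportional-derivative control has delay margin $2/a$ [10]. Necessary conditions on the number of delays in a controller appear in [11]. Closest to our memory question are results on delayed feedback for scalar discrete-time maps, which relate the number of stored states to the unstable multiplier [12, 13].

**Strong Stabilization/Frequency Domain:** Every controller (1) is itself stable. Stable controllers may need arbitrarily high order [14]. For scalar plants, sensitivity minimization by stable controllers becomes an interpolation problem after taking logarithms [15, 16]. These works impose no bound on the memory.

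In this paper we answer both questions for plants with general state delays and a common input delay. Theorem 1 determines the memory, with an error linear in the delays. For a nondegenerate performance channel, Theorem 2 bounds the optimal gain on both sides by a convex program. Theorem 3 gives the exact asymptotic trade-off between memory and gain for exponentially unstable plants. We know of no earlier matching bounds of this kind, even for a first-order continuous-time plant.

Several tools are classical. The logarithm is used as in [15, 16]. Lemma 1 is of Hermite–Biehler type [17], and Proposition 1 is a form of Kreĭn's extension theorem [18]. Placing zeros at equal increments of a phase is standard in weighted approximation [19]. We also use Whitehead's matrix identity and theorems of Pick and Nehari. The new steps are an exact return from the convex relaxation to a controller, at a cost of $O(h)$ in memory, and the asymptotic solution of that relaxation.

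Section 2 develops the scalar interpolation results, and Section 3 formulates the control problem. Section 4 states the main theorems. Section 5 treats stable finite-dimensional controllers, and Section 6 gives examples. The longer proofs are in the appendices.

**Notation.** $\mathbb C_+$ is the open right half-plane, with Hardy spaces $H^2$ and $H^\infty$, and $\mathrm j=\sqrt{-1}$. The Laplace transform of a function or measure $k$ is $\widehat k$, and $k$ is called its kernel. A holomorphic function is *real* if $f(\bar s)=\overline{f(s)}$. The letter $C$ denotes absolute constants. The letter $c$ denotes constants that depend on the plant, but not on $h$ or the controller. Both may change from line to line.

**Acronyms:** LTDS: Linear Time-Delay System. CLS: Closed-Loop System.

## 2. Motivating Example and Logarithmic Interpolation

### 2.1. Motivating Example

Apply (1) to $\dot x(t)=ax(t)+u(t-h)$ with $a>0$. The characteristic function is
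$$\chi(s)=s-a-e^{-hs}\widehat K(s).$$
Whatever the controller, the kernel of $\chi'/\chi$ equals $e^{at}$ on $(0,h)$. Stability forces $\operatorname{Re}\chi'/\chi\ge-(L+h)/2$ on $\mathbb C_+$, and a gain bound gives a lower bound on $\log|\chi|$. All three conditions are convex in $\log\chi$. Three obstacles stand between them and a solution.

1. The exponential of a function satisfying these conditions generally has infinite memory. It must be shortened without creating unstable zeros or changing its kernel on $(0,h)$.
2. With several inputs, the conditions concern only a determinant.
3. The convex problem is infinite-dimensional and must still be solved.

They are resolved in Proposition 2, Appendix B and Appendix D, respectively.

### 2.2. Interpolation with Bounded Memory

Fix $h>0$. For functions bounded and holomorphic on some right half-plane, write
$$f\equiv g\quad\text{if } e^{hs}(f-g)\text{ is bounded on some right half-plane.}$$
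This relation respects sums, products, derivatives and exponentials. Suppose that each of $f,g$ is a constant plus the transform of an exponentially weighted $\mathcal L^2$ function. By the Paley–Wiener theorem, $f\equiv g$ then means that the constants agree and the kernels agree on $(0,h)$.

Let $\mathcal A_T$ consist of the functions $a+\widehat k$, where $a\in\mathbb R$ and $k\in C^\infty([0,\infty);\mathbb R)$ vanishes for $t\ge T$. Then $\mathcal A_T\mathcal A_{T'}\subset\mathcal A_{T+T'}$.

Fix a real even $\psi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. A real function $f$ holomorphic at infinity equals $f(\infty)+\widehat k$, with $k$ entire of exponential type. Its truncation is
$$[f]_h=f(\infty)+\widehat{\psi(\cdot/h)k}\in\mathcal A_{2h},\qquad [f]_h\equiv f.$$

For real $k\in\mathcal L^2(0,h)$, define a compact self-adjoint operator on $\mathcal L^2(0,h)$ and a number by
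$$(\mathcal T_h[k]\phi)(t)=\int_0^hk(|t-\tau|)\phi(\tau)\,d\tau,\qquad \Lambda_h[k]=-\min\operatorname{spec}\mathcal T_h[k]\ge0. \tag{2}$$

**Lemma 1.** *Let $\chi(s)=s^n+\sum_{i<n}s^i\widehat\mu_i(s)$, where the $\mu_i$ are real finite measures on $[0,T]$. If $\chi$ has no zeros in $\overline{\mathbb C}_+$, then $\operatorname{Re}\chi'/\chi\ge-T/2$ there.*

*Proof.* The function $e^{-Ts}\chi(-s)/\chi(s)$ is bounded on $\overline{\mathbb C}_+$ and unimodular on the imaginary axis, so its modulus is at most one. The inward derivative of its log-modulus on the axis is $-T-2\operatorname{Re}\chi'/\chi$, which is therefore nonpositive. Since $\chi'/\chi$ is bounded, the inequality extends to $\mathbb C_+$. ∎

**Proposition 1.** *Let $k$ be real-valued.*

*(i) If $\widehat k\in H^2\cap H^\infty$ and $\operatorname{Re}\widehat k\ge-T/2$ on $\mathbb C_+$, then $\Lambda_h[k]\le T$.*

*(ii) If $k\in C^\infty[0,\infty)$ and $T>\Lambda_h[k]$, there is a real compactly supported $\sigma\in C^\infty[0,\infty)$ with $\sigma=k$ on $[0,h]$ and $\operatorname{Re}\widehat\sigma\ge-T/2$ on $\mathbb C_+$.*

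*Proof.* Convolution with $k(|t|)$ on $\mathbb R$ has Fourier multiplier $2\operatorname{Re}\widehat k(\mathrm j\omega)$. This gives (i).

For (ii), put $\sigma_0=\psi(\cdot/h)k$. Suppose that no $\sigma\in\sigma_0+C_c^\infty(h,\infty)$ satisfies $\inf_\omega2\operatorname{Re}\widehat\sigma(\mathrm j\omega)>-T$. In the space of even functions in $C_0(\mathbb R)$, separate this affine family from the open convex set $\{\phi:\inf\phi>-T\}$. We obtain an even probability measure $\mu$ whose characteristic function vanishes for $|t|\ge h$, with
$$\int2\operatorname{Re}\widehat\sigma_0(\mathrm j\omega)\,d\mu(\omega)\le-T.$$
By the Boas–Kac theorem [20], such a characteristic function is the autocorrelation of a unit vector $\phi\in\mathcal L^2(0,h)$. The integral then equals $\langle\mathcal T_h[k]\phi,\phi\rangle$, a contradiction. The minimum principle extends the bound from the axis to $\mathbb C_+$. ∎

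The next result is the converse of Lemma 1 on which the paper rests. Its proof is in Appendix A.

**Proposition 2.** *Let $g_0$ be real and holomorphic at infinity, with $g_0(\infty)=0$. Put $g_1=[g_0]_h$, and let $N\ge1$ satisfy*
$$(1+h|s|)\big(|g_1(s)|+h^{-1}|g_1'(s)|+h^{-2}|g_1''(s)|\big)\le N\qquad(\operatorname{Re}s\ge-1/h). \tag{3}$$
*Let $T,G\in[0,\infty)$, and let $g$ be real and holomorphic on $\mathbb C_+$, with*
$$g\equiv g_0,\qquad \operatorname{Re}g'\ge-T/2,\qquad \operatorname{Re}g\ge-G.$$
*Then there is $\chi\in\mathcal A_{T+Ch}$ such that $\chi\equiv e^{g_0}$ and*
$$\log|\chi|\ge-G-C\log(2G+2N)\quad\text{on }\overline{\mathbb C}_+ .$$

A finite $N$ in (3) always exists, by one integration by parts.

## 3. Problem Formulation

### 3.1. Open-Loop System Equations

Consider the LTDS
$$\begin{aligned}\dot x(t)&=\int_{[0,r]}dA(\tau)\,x(t-\tau)+Bu(t-h)+D_1w(t),\\ z(t)&=\int_{[0,r]}dC_x(\tau)\,x(t-\tau)+\int_{[0,r]}dC_u(\tau)\,u(t-\tau)+D_2w(t),\end{aligned} \tag{4}$$
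where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $r\ge0$, and $A,C_x,C_u$ are real finite matrix measures. This includes all the pointwise and distributed state delays of [1]. Everything except $h$ is fixed.

Put $\Delta(s)=sI-\widehat A(s)$ and $\chi_0=\det\Delta$. Let $\lambda_1,\dots,\lambda_m$ be the zeros of $\chi_0$ in $\overline{\mathbb C}_+$, with multiplicity.

**Assumption 1.** $m\ge1$, $\operatorname{rank}B=p$, and $\operatorname{rank}[\Delta(s)\ \ B]=n$ on $\overline{\mathbb C}_+$.

**Assumption 2.** $\operatorname{im}B\subset\operatorname{im}D_1$, and $(x(t),u(t))$ is a constant linear function of $z(t)$.

The last condition of Assumption 1 is spectral stabilizability, which is necessary for stabilization. Assumption 2 is needed only for lower bounds on the gain. It holds, for instance, when $D_1=I$ and $z=(x,u)$.

Define
$$\alpha=\max_i\operatorname{Re}\lambda_i,\qquad \rho(t)=\sum_{i=1}^me^{\lambda_it},\qquad \Lambda(h)=\Lambda_h[\rho]. \tag{5}$$
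For $\nu>0$, put
$$\rho_\nu(t)=\rho(t)-me^{-\nu t},\qquad b_\nu(s)=\prod_{i=1}^m\frac{s-\lambda_i}{s+\nu}.$$
The branch of $\log b_\nu$ vanishing at infinity has kernel $-\rho_\nu(t)/t$, and its derivative has kernel $\rho_\nu$. Finally, set
$$\chi_-=\frac{\chi_0}{\prod_i(s-\lambda_i)},\qquad c_0=nr+2\sup_{\mathbb C_+}\operatorname{Re}\frac{\chi_-'}{\chi_-}<\infty.$$

We use the standard spectral decomposition [2, Ch. 7], [3]. It provides a real $m\times m$ matrix $A_u$ with eigenvalues $\lambda_i$, a real matrix $\Psi$, and $Y=\Psi+\widehat Y_1$ with $Y_1\in\mathcal L^2(0,r)$, such that
$$\Psi\Delta(s)=(sI-A_u)Y(s). \tag{6}$$
Under Assumption 1 the pair $(A_u,B_u)$, with $B_u=\Psi B$, is controllable. Choose $F$ so that all eigenvalues of $A_F=A_u-B_uF$ equal $-\nu$, and put
$$M(s)=I-F(sI-A_F)^{-1}B_u.$$
Then
$$M^{-1}=I+F(sI-A_u)^{-1}B_u,\qquad \det M=b_\nu,\qquad \det(\Delta+BFY)=(s+\nu)^m\chi_-. \tag{7}$$

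### 3.2. Closed-Loop System and Its Convex Relaxation

A *controller of memory $L$* is a law
$$u(t)=\int_{[0,L]}dK(\tau)\,x(t-\tau),$$
where $K$ is a real finite matrix measure. Our lower bounds hold for all such controllers. Our upper bounds use only the form $K_0x(t)+\int_0^L\widetilde K(\tau)x(t-\tau)d\tau$ with $\widetilde K\in\mathcal L^2$. All results therefore apply to the class (1).

Put $\Delta_K=\Delta-Be^{-hs}\widehat K$ and $\chi_K=\det\Delta_K$. The CLS is exponentially stable if and only if $\chi_K$ has no zeros in $\overline{\mathbb C}_+$. In that case let $\gamma(K)$ be its $\mathcal L^2$ gain from $w$ to $z$. This is the performance index attached to the supply rate $\gamma\|w\|^2-\gamma^{-1}\|z\|^2$ in [1].

Let $L^*(h)$ be the infimal memory of a stabilizing controller. Let $\gamma^*(h,L)$ be the infimum of $\gamma(K)$ over stabilizing controllers of memory $L$, where $L=\infty$ allows any finite memory. Infima over empty sets are $+\infty$.

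For $T\in[0,\infty]$, consider the convex program
$$\mathcal G_h(T)=\inf\Big\{\sup_{\mathbb C_+}(-\operatorname{Re}g):\ g\text{ real and holomorphic on }\mathbb C_+,\ \ g\equiv\tfrac1p\log b_1,\ \ \operatorname{Re}g'\ge-\tfrac T2\Big\}. \tag{8}$$
Its value is nonnegative, since $g(s)\to0$ as $s\to+\infty$. Every stabilizing controller gives a feasible point for a suitable $T$.

**Lemma 2.** *Under Assumption 1, let $K$ be stabilizing with memory $L$. Put*
$$H_K=\frac{\chi_K'}{\chi_K}-\frac{\chi_-'}{\chi_-},\qquad g_K=\frac1p\log\frac{\chi_K}{(s+1)^m\chi_-},\qquad g_K(\infty)=0.$$
*Both functions are real and lie in $H^2\cap H^\infty$. On $\mathbb C_+$,*
$$H_K\equiv\widehat\rho,\qquad \operatorname{Re}H_K\ge-\tfrac12\big(p(L+h)+c_0\big), \tag{9}$$
$$g_K\equiv\tfrac1p\log b_1,\qquad \operatorname{Re}g_K'\ge-\tfrac12(L+h+c). \tag{10}$$
*Under Assumption 2, also*
$$\operatorname{Re}g_K\ge-\log(1+\gamma(K))-c. \tag{11}$$

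*Proof.* Both functions are holomorphic on $\overline{\mathbb C}_+$ and are $O(1/|s|)$ there. The congruences follow from
$$\chi_K/\chi_0=\det(I-e^{-hs}\widehat K\Delta^{-1}B)\equiv1.$$
After a constant change of basis, the controller enters only $p$ rows of $\Delta_K$. Hence Lemma 1 applies with $T=p(L+h)+nr$, which gives (9). The identity $pg_K'=H_K-m/(s+1)$ gives (10).

By (7) with $\nu=1$,
$$e^{-pg_K}=\frac{\det(\Delta+BFY)}{\det\Delta_K}=\det\big(I_p+(FY+e^{-hs}\widehat K)\Delta_K^{-1}B\big).$$
Assumption 2 bounds the $H^\infty$ norms of $\Delta_K^{-1}B$ and $\widehat K\Delta_K^{-1}B$ by $c\gamma(K)$. The determinant therefore has modulus at most $(1+c\gamma(K))^p$, which proves (11). ∎

## 4. Main Results on Memory and Dissipativity

### 4.1. Minimal Stabilizing Memory

For $\alpha>0$, let $\Gamma_h$ be the finite-rank Hankel operator on $\mathcal L^2(0,\infty)$ with kernel $\varrho_h(t+\tau)$, where
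$$\varrho_h(t)=\sum_{\operatorname{Re}\lambda_i=\alpha}e^{\mathrm jh\operatorname{Im}\lambda_i}e^{-\lambda_it}.$$
Theorems 1 and 2 are proved in Appendix C.

**Theorem 1.** *Under Assumption 1, for every $h>0$,*
$$\frac{\Lambda(h)-c_0}{p}-h\ \le\ L^*(h)\ \le\ \frac{\Lambda(h)}p+r+Ch, \tag{12}$$
*where $C$ is an absolute constant. If $\alpha>0$, then $\|\Gamma_h\|$ stays between two positive constants, and*
$$L^*(h)\sim\frac{\|\Gamma_h\|}{p}\,e^{\alpha h}\qquad(h\to\infty). \tag{13}$$

**Remark 1.** The divisor in (12) is the rank of $B$. An additional independent input thus reduces the required memory even if it has no effect on the unstable modes.

### 4.2. Convex Bounds on the Optimal Gain

**Theorem 2.** *Let Assumption 1 hold and let $h\ge1$.*

*(i) Under Assumption 2, for every $L\in[0,\infty]$,*
$$\log\big(1+\gamma^*(h,L)\big)\ge\mathcal G_h(L+h+c)-c.$$

*(ii) For every $T\in[0,\infty)$,*
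$$\log\big(1+\gamma^*(h,T+r+Ch)\big)\le\mathcal G_h(T)+c\big(h+\log(1+\mathcal G_h(T))\big).$$

**Corollary 1.** *Under Assumptions 1 and 2, for $h\ge1$,*
$$\Big|\log\big(1+\gamma^*(h,\infty)\big)-\frac1{2p}\Lambda_h\big[-\rho_1(t)/t\big]\Big|\le ch. \tag{14}$$

*Proof.* For the lower bound, apply Proposition 1(i) to $g_K$ and use (11). For the upper bound, apply Proposition 1(ii) to $-\rho_1(t)/(pt)$. This gives $g\equiv\frac1p\log b_1$ with bounded derivative and
$$\operatorname{Re}g\ge-G,\qquad G=\tfrac1{2p}\Lambda_h[-\rho_1(t)/t]+1\le e^{ch}.$$
Now use Theorem 2(ii) with a sufficiently large finite $T$. ∎

### 4.3. The Trade-off between Memory and Gain

The following theorem is proved in Appendix D.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$. Suppose that $L(h)\in(0,\infty]$ and $L^*(h)/L(h)\to\theta\in[0,1)$ as $h\to\infty$. Then*
$$\log\gamma^*(h,L(h))\sim\frac{L^*(h)}{2h}\,\varphi(\theta),\qquad \varphi(\theta)=\frac1\theta\log\frac1{1-\theta},\qquad \varphi(0)=1. \tag{15}$$

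**Remark 2.** The plant enters (15) only through $L^*(h)$. With twice the minimal memory, the logarithm of the optimal gain is asymptotically $2\log2$ times its value for unlimited memory.

**Remark 3.** Storing past inputs changes both scales. Let $y=Yx$ be the modal coordinates in (6), and apply the predictor [4, 5]
$$u=-F\bar y,\qquad \bar y(t)=e^{A_uh}y(t)+\int_0^he^{A_u\tau}B_uu(t-\tau)\,d\tau.$$
Then $\dot{\bar y}=A_F\bar y+e^{A_uh}\Psi D_1w$. This law has memory $\max(h,r)$ and gain $e^{O(h)}$. Under the hypotheses of Theorem 3, the class (1) needs memory of order $e^{\alpha h}$, and its best gain is $\exp(\Theta(e^{\alpha h}/h))$.

## 5. A Variant Problem: Stable Finite-Dimensional Controllers

Replacing the delay line by a stable filter does not remove these costs.

**Theorem 4.** *Under Assumption 1, suppose that the controller $\dot\xi=A_c\xi+B_cx$, $u=C_c\xi+D_cx$ stabilizes (4), where $A_c\in\mathbb R^{n_c\times n_c}$ is Hurwitz. Then*
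$$n_c\ge\frac{\Lambda(h)-c_0}{h}-p.$$
*Under Assumption 2, its gain satisfies $\log(1+\gamma)\ge\frac1{2p}\Lambda_h[-\rho_1(t)/t]-c$.*

*Proof.* Define $\chi_K$ using $\widehat K=D_c+C_c(sI-A_c)^{-1}B_c$. The characteristic function of the CLS is $\chi=\det(sI-A_c)\chi_K$, and it satisfies Lemma 1 with $T=ph+nr$. On $(0,h)$, the kernel of $\chi'/\chi-\chi_-'/\chi_-$ is $\rho(t)+\operatorname{tr}e^{A_ct}$. Since $|\operatorname{tr}e^{A_ct}|\le n_c$, Proposition 1(i) gives $\Lambda(h)-n_ch\le ph+c_0$.

The function $g_K$ still lies in $H^2\cap H^\infty$, and the proofs of its congruence and of (11) are unchanged. Proposition 1(i) gives the gain bound. ∎

## 6. Examples

### 6.1. A First-Order Plant

For $\dot x=ax+u(t-h)$ with $a>0$, we have $c_0=0$ and $\rho=e^{at}$. Differentiating (2) twice shows that
$$\mathcal T_h[\rho]=2a\,(d^2/dt^2-a^2)^{-1},$$
with boundary conditions $\phi'(0)=-a\phi(0)$ and $\phi'(h)=a\phi(h)$. The largest eigenvalue of $d^2/dt^2$ exceeds $a^2$. For $ah>2$ the next one is $\beta^2$, where $\beta\in(0,a)$ solves $\beta\coth(\beta h/2)=a$. Hence
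$$\Lambda(h)=\frac{2a}{a^2-\beta^2}=\frac{\sinh\beta h}{\beta},\qquad L^*(h)\ge\frac{\sinh\beta h}{\beta}-h>0. \tag{16}$$

The threshold $ah=2$ is exact. For $ah<2$, some law $u=-k_1x-k_2\dot x$ with $|k_2|<1$ is stabilizing [10]. Replace $\dot x$ by a backward difference quotient with step $\delta$. Since $|1-e^{-\delta s}|\le|\delta s|$ on $\overline{\mathbb C}_+$, any zeros there stay bounded as $\delta\to0$, and would accumulate at a zero for the original law. The new law is thus stabilizing for small $\delta$, and $L^*(h)=0$.

The controller in [1, Eq. (48)] has memory equal to the largest plant delay, here $L=h$. By (16), no choice of its gains or kernels stabilizes this plant when $ah\ge2.74$. At $ah=10$, the memory must exceed $1099h$.

### 6.2. General Plants with Dominant Roots

Let Assumptions 1 and 2 hold. If $\alpha>0$ is a root of multiplicity $\mu$ and no other root has real part $\alpha$, then
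$$L^*(h)\sim\frac{\mu e^{\alpha h}}{2\alpha p},\qquad \log\gamma^*(h,\infty)\sim\frac{\mu e^{\alpha h}}{4\alpha ph}.$$
If the dominant roots are a simple pair $\lambda,\bar\lambda$ with real part $\alpha>0$, a $2\times2$ eigenvalue computation gives
$$\|\Gamma_h\|=|\kappa_h|+\sqrt{\kappa_h^2+\frac{(\operatorname{Im}\lambda)^2}{4\alpha^2|\lambda|^2}},\qquad \kappa_h=\operatorname{Re}\frac{e^{\mathrm jh\operatorname{Im}\lambda}}{2\lambda}.$$
The leading constants then oscillate periodically with the delay.

## 7. Conclusion and Remarks

For spectrally stabilizable LTDSs with a common pointwise input delay, the memory needed by a controller of the form (1) is given by one spectral quantity, up to an error linear in the delays. For exponentially unstable plants satisfying Assumption 2, the optimal gain obeys the law (15). The difficulty noted in [1, Remark 12] is therefore partly structural, and no synthesis method can remove it within this controller class.

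We have not evaluated the absolute constant in (12), so the upper bound is most informative when $\Lambda(h)\gg ph$. The law (15) is asymptotic and does not cover $\theta=1$. Distributed input delays and supply rates other than the $\mathcal L^2$ gain are not treated.

## Appendix A. Proof of Proposition 2

*Proof.* Rescale time so that $h=1$, and put $G_1=G+N$.

### Part I: Regularization

The function $q=g-g_1$ satisfies $q\equiv0$ and $\operatorname{Re}q\ge-G_1$. Hence $q/(q+2G_1)$ has modulus at most one on $\mathbb C_+$, and its product with $e^s$ is bounded there. By the Phragmén–Lindelöf principle its modulus is at most $e^{-\operatorname{Re}s}$. Therefore
$$|q(s)|\le\frac{2G_1}{e^{\operatorname{Re}s}-1}. \tag{A.1}$$

Put $\epsilon=1/(20N)$, $\delta=\epsilon/(20G_1)$, $\zeta=s+\epsilon$ and $\tilde s=(1+\epsilon)\zeta+\epsilon$. For $\operatorname{Re}\zeta\ge0$, define
$$\tilde g(s)=g_1(s)+\frac{\Xi(\zeta)\,q(\tilde s)}{1+\epsilon},\qquad \Xi(\zeta)=\Big(\frac{\sinh\delta\zeta}{\delta\zeta}\Big)^2.$$
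Since $2\delta\le\epsilon$, (A.1) gives
$$|\Xi(\zeta)q(\tilde s)|\le\frac{2G_1}{\epsilon}\,e^{-\operatorname{Re}\zeta}\min\Big(1,\frac1{\delta|\zeta|}\Big).$$
Thus $\tilde g$ is bounded and $\tilde g\equiv g_0$. Moreover,
$$|\tilde g(s)|\le\frac{\Omega}{|\zeta|},\qquad \Omega=N+\frac{2G_1}{\epsilon\delta},\qquad \log\frac\Omega\epsilon\le C\log(2G_1). \tag{A.2}$$

On the line $\zeta=\mathrm j\omega$ we have $0\le\Xi\le1$, $|\Xi'|\le\delta$, $1-\Xi\le\delta|\omega|$ and $\tilde s-s=\epsilon(2+\mathrm j\omega)$. By (3) and (A.1),
$$\Big|\tilde g(s)-\frac{\Xi\,g(\tilde s)}{1+\epsilon}\Big|\le4\epsilon N\le\frac14,\qquad |\tilde g'(s)-\Xi\,g'(\tilde s)|\le3\epsilon N+\frac{2\delta G_1}\epsilon=\frac14.$$
With $T_1=T+1$, it follows that on this line
$$\operatorname{Re}\tilde g'>-T_1/2,\qquad \operatorname{Re}\tilde g\ge-G-1. \tag{A.3}$$
The second inequality extends to $\operatorname{Re}\zeta\ge0$ by the minimum principle.

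### Part II: Placement of the zeros

Let $\vartheta(\omega)=\operatorname{Im}\tilde g(-\epsilon+\mathrm j\omega)$. By (A.3), the odd function $\Phi(\omega)=T_1\omega/2+\vartheta(\omega)$ is strictly increasing. For integers $k\ge0$, define $\omega_k,\omega_k^0>0$ by
$$\Phi(\omega_k)=T_1\omega_k^0/2=(k+\tfrac12)\pi.$$
By (A.2), $\omega_k-\omega_k^0=O(1/k)$. The product formula for $\cosh$ shows that
$$P(\zeta)=(1+e^{-T_1\zeta})\prod_{k\ge0}\frac{\zeta^2+\omega_k^2}{\zeta^2+(\omega_k^0)^2}=\text{const}\cdot e^{-T_1\zeta/2}\prod_{k\ge0}\Big(1+\frac{\zeta^2}{\omega_k^2}\Big) \tag{A.4}$$
is a real entire function of order at most one, with $P(-\zeta)=e^{T_1\zeta}P(\zeta)$.

Let $\mathsf n$ and $\mathsf n_0$ be the counting functions of $(\omega_k)$ and $(\omega_k^0)$. For $\operatorname{Re}\zeta>0$, the first product in (A.4) is the exponential of
$$\int_0^\infty\frac{2\omega(\mathsf n_0-\mathsf n)(\omega)}{\zeta^2+\omega^2}\,d\omega.$$
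The Cauchy representation of a real $H^2$ function gives
$$\tilde g(s)=-\frac1\pi\int_0^\infty\frac{2\omega\vartheta(\omega)}{\zeta^2+\omega^2}\,d\omega.$$
Write $\langle x\rangle=x-\lfloor x+\frac12\rfloor$, and put
$$E(\omega)=\langle\Phi(\omega)/\pi\rangle-\langle T_1\omega/(2\pi)\rangle.$$
Then $|E|\le1$, $E$ is odd almost everywhere, and $E=\mathsf n_0-\mathsf n+\vartheta/\pi$ for $\omega>0$. Consequently
$$P(\zeta)=(1+e^{-T_1\zeta})\,e^{\tilde g(s)+\ell(s)},\qquad \ell(s)=\int_{\mathbb R}\frac{E(\omega)}{\omega+\mathrm j\zeta}\,d\omega. \tag{A.5}$$
The imaginary part of this integral is $-\pi$ times a Poisson integral of $E$, so $|\operatorname{Im}\ell|\le\pi$.

To bound $\ell$, partition $\mathbb R$ into intervals $I$ of length $2\pi/T_1\le2\pi\le\Omega$. If $|\vartheta|\le\eta$ on $I$, then $E=\vartheta/\pi$ outside a fraction at most $2\eta/\pi$ of $I$. The mean of $|E|$ on $I$ is then at most $\min(1,\eta)$. By (A.2), this mean is at most $3\Omega/(\Omega+|\omega|)$ for every $\omega\in I$. Put
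$$J(\zeta)=\int_{\mathbb R}\frac{\Omega\,d\omega}{(\Omega+|\omega|)(1+|\zeta-\mathrm j\omega|)}.$$
Splitting at $|\omega-\operatorname{Im}\zeta|=\Omega$ and using Cauchy–Schwarz on the outer part gives $J\le C\log\Omega$. Also $J(\zeta)=O(|\zeta|^{-1}\log|\zeta|)$ at infinity.

Let $\operatorname{Re}s\ge0$, so that $\operatorname{Re}\zeta\ge\epsilon$. The intervals at distance at least one from $\operatorname{Im}\zeta$ contribute at most $CJ$ to $|\ell(s)|$. The others contribute at most $C\min(\log(1/\epsilon),J/\epsilon)$. Hence $\ell\in H^2$, $\ell$ vanishes at infinity in $\overline{\mathbb C}_+$, and
$$\|\ell\|_\infty\le C\log(2G_1). \tag{A.6}$$

By (A.5), $P$ is bounded on $\operatorname{Re}\zeta\ge\epsilon$. Its symmetry and the Phragmén–Lindelöf principle on $|\operatorname{Re}\zeta|\le\epsilon$ give
$$P(\zeta)=O\big(e^{T_1\max(0,-\operatorname{Re}\zeta)}\big)\quad\text{on }\mathbb C. \tag{A.7}$$

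### Part III: Restoring the interpolation condition

Since $|\operatorname{Im}\ell|\le\pi$, we have $|\ell'(s)|\le C/\operatorname{Re}s$. Integrating along three sides of a square gives
$$|\ell(1+\mathrm j\omega)-\ell(1+\mathrm j\omega')|\le C\log(1+|\omega-\omega'|).$$
Write $\ell=\widehat k$ and put $\ell_1=\widehat{\psi k}$, so that $\ell_1\equiv\ell$. As $\psi k=(e^t\psi)(e^{-t}k)$, the function $\ell_1(\mathrm j\,\cdot)$ is the convolution of $\ell(1+\mathrm j\,\cdot)$ with a fixed Schwartz function. For an absolute constant $C_1$, therefore,
$$\|\ell_1\|_\infty\le C_1\|\ell\|_\infty,\qquad |\ell_1(\mathrm j\omega)-\ell_1(\mathrm j\omega')|\le C_1\log(1+|\omega-\omega'|). \tag{A.8}$$

Because $\psi k\in\mathcal L^1$, we have $e^{-\ell_1}=1+\widehat k_1$ with $k_1\in\mathcal L^1(0,\infty)$. For $\kappa\ge1$, put
$$V=1+\widehat{\psi(\cdot/\kappa)k_1},\qquad\text{so that}\qquad V\equiv e^{-\ell}.$$
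There is a fixed Schwartz function $\phi_0$ of integral one such that $V(\mathrm j\omega)=\int\phi_0(\xi)e^{-\ell_1(\mathrm j\omega-\mathrm j\xi/\kappa)}d\xi$. By (A.8), on the imaginary axis,
$$|Ve^{\ell_1}-1|\le\int|\phi_0(\xi)|\big((1+|\xi|/\kappa)^{C_1}-1\big)\,d\xi\le\tfrac12$$
for a sufficiently large absolute constant $\kappa$. The maximum principle extends this bound to $\overline{\mathbb C}_+$.

Set $\tilde\chi(s)=P(s+\epsilon)V(s)$. Since $T_1\ge1$, (A.5) gives $\tilde\chi\equiv e^{g_0}$. On $\overline{\mathbb C}_+$,
$$|\tilde\chi|\ge\tfrac12(1-e^{-\epsilon})\exp\big(-G-1-(1+C_1)\|\ell\|_\infty\big). \tag{A.9}$$

### Part IV: Smoothing

Put $f=[e^{g_0}]_1$. The entire function $\tilde\chi-f$ is $O(e^{-\operatorname{Re}s})$ on the right half-plane. By (A.7), it is $O(e^{-(T_1+2\kappa)\operatorname{Re}s})$ on the left half-plane. By the Paley–Wiener–Schwartz theorem, it is the transform of a real distribution supported in $[1,T_1+2\kappa]$.

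Let $\phi$ be a smooth probability density supported in $(0,\eta)$ with $\eta\le1$, and define
$$\chi=f+\widehat\phi\,(\tilde\chi-f).$$
Then $\chi\in\mathcal A_{T+2\kappa+2}$ and $\chi\equiv e^{g_0}$.

As $|s|\to\infty$ in $\overline{\mathbb C}_+$, we have $f\to1$ and $\limsup|\tilde\chi-f|\le e^{-\epsilon}$. Since $|\widehat\phi|\le1$, it follows that $|\chi|\ge(1-e^{-\epsilon})/2$ outside a half-disc that does not depend on $\eta$. On that half-disc, $\chi\to\tilde\chi$ uniformly as $\eta\to0$, so $|\chi|\ge|\tilde\chi|/2$ for small $\eta$. The claimed bound follows from (A.6) and (A.9). ∎

## Appendix B. From a Scalar Function to a Controller

**Lemma 3.** *Under Assumption 1, let $\chi\in\mathcal A_T$ have no zeros in $\overline{\mathbb C}_+$ and satisfy $\chi\equiv b_\nu^{1/p}$. Then there is a stabilizing controller of the form (1) with memory $T+19h+r$. If $\nu=1$ and $h\ge1$, it satisfies*
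$$1+\gamma(K)\le e^{ch}\|1/\chi\|_\infty.$$

*Proof.* **Part I: Matrix lifting.** The matrix $b_\nu^{-1/p}M$ is holomorphic at infinity, equals $I$ there, and has determinant one. Gaussian elimination writes it as a product of a unit lower triangular matrix, a diagonal matrix $\operatorname{diag}(d_1,\dots,d_p)$, and a unit upper triangular matrix. All factors are holomorphic at infinity.

Put $a_i=d_1\cdots d_i$. The diagonal factor is the product over $i<p$ of the blocks $\operatorname{diag}(a_i,a_i^{-1})$, placed in positions $i,i+1$. Whitehead's identity reads
$$\begin{bmatrix}a&0\\0&a^{-1}\end{bmatrix}=\begin{bmatrix}1&0\\a^{-1}-1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\a-1&1\end{bmatrix}\begin{bmatrix}1&-a^{-1}\\0&1\end{bmatrix}.$$
Apply it simultaneously to the blocks with odd $i$, and then to those with even $i$. This expresses $b_\nu^{-1/p}M$ as a product of ten unit triangular matrices, each real and holomorphic at infinity.

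Replace every entry $f$ of every factor by $[f]_h$, and call the product $U$. Its entries lie in $\mathcal A_{20h}$, and $\det U=1$. Thus $W=\chi U$ has entries in $\mathcal A_{T+20h}$, and
$$W\equiv M,\qquad \det W=\chi^p.$$
For $\nu=1$ the ten factors do not depend on $h$. Since $U^{-1}=\operatorname{adj}U$, we get for $h\ge1$
$$\|W^{-1}\|_\infty\le e^{ch}\|1/\chi\|_\infty. \tag{B.1}$$

**Part II: Realization.** Let $B^+$ be a left inverse of $B$. Cutting off the kernel of $M$ at time $h$ gives
$$M_h=M+e^{-hs}Fe^{A_Fh}(sI-A_F)^{-1}B_u.$$
Define
$$\widehat K=e^{hs}(M_h-W)(B^+\Delta+FY)-Fe^{A_Fh}Y. \tag{B.2}$$
Since $W\equiv M$, we have $e^{hs}(M_h-W)=\widehat k$, where $k$ is smooth on $[0,\infty)$ and supported in $[0,T+19h]$. Moreover, $s\widehat k=k(0)+\widehat{k'}$. So (B.2) is a constant plus the transform of an $\mathcal L^2$ kernel supported in $[0,T+19h+r]$.

By (6) and (7),
$$(B^+\Delta+FY)\Delta^{-1}B=M^{-1},\qquad Y\Delta^{-1}B=(sI-A_F)^{-1}B_uM^{-1}.$$
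Hence $I-e^{-hs}\widehat K\Delta^{-1}B=WM^{-1}$, and $\chi_K=(s+\nu)^m\chi_-\,\chi^p$. The CLS is exponentially stable.

**Part III: Gain.** Let $\nu=1$. In the Laplace domain, put $v=e^{-hs}u$, $y=Yx$, $\eta=(B^+\Delta+FY)x$ and $D_0=(I-BB^+)D_1$. The plant equation and (6) give
$$\begin{gathered}(\Delta+BFY)x=B\eta+D_0w,\qquad y=(sI-A_F)^{-1}(B_u\eta+\Psi D_0w),\\ v=\eta-Fy-B^+D_1w.\end{gathered} \tag{B.3}$$
The controller is $v=(M_h-W)\eta-e^{-hs}Fe^{A_Fh}y$. Eliminating $v$ and $y$ yields
$$W\eta=\big[B^+D_1+F(I-e^{-hs}e^{A_Fh})(sI-A_F)^{-1}\Psi D_0\big]w.$$
The bracket is bounded in $H^\infty$ uniformly in $h$. By (7), $(\Delta+BFY)^{-1}\in H^\infty$. Hence (B.3) gives $\gamma(K)\le c(1+\|W^{-1}\|_\infty)$. Since $\|1/\chi\|_\infty\ge1$, (B.1) completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The lower bound in (12) follows from (9) and Proposition 1(i).

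For the upper bound take $\nu=2m/h$. Convolution with $me^{-\nu|t|}$ has norm $2m/\nu=h$, so $\Lambda_h[\rho_\nu]\le\Lambda(h)+h$. Apply Proposition 1(ii) to $\rho_\nu/p$ with $T=\Lambda(h)/p+2h$. The resulting $\sigma$ vanishes at $0$. The function $g$ with kernel $-\sigma(t)/t$ is therefore bounded on $\mathbb C_+$, and
$$g\equiv\tfrac1p\log b_\nu,\qquad \operatorname{Re}g'=\operatorname{Re}\widehat\sigma\ge-T/2.$$
Proposition 2 and Lemma 3 give a stabilizing controller of memory $\Lambda(h)/p+r+Ch$.

Now let $\alpha>0$, and split $(0,h)$ into two halves. The diagonal blocks of $\mathcal T_h[\rho]$ have norm $O(he^{\alpha h/2})$. After reflecting the second half, the off-diagonal block has kernel $\rho(h-t-\tau)$ on $(0,h/2)^2$. Furthermore,
$$\int_0^h|e^{-\alpha h}\rho(h-t)-\varrho_h(t)|\,dt\to0. \tag{C.1}$$
The norm of a Hankel operator is at most the $\mathcal L^1$ norm of its defining function, and compressing $\Gamma_h$ to $(0,h/2)$ changes it by $O(e^{-\alpha h/2})$. So the off-diagonal block has norm $e^{\alpha h}(\|\Gamma_h\|+o(1))$.

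A self-adjoint $2\times2$ block operator with zero diagonal has spectral minimum equal to minus the norm of its off-diagonal block. Hence $\Lambda(h)=e^{\alpha h}(\|\Gamma_h\|+o(1))$.

The phases in $\varrho_h$ lie in a compact torus, with equal roots having equal phases. Distinct exponentials are linearly independent, so $\|\Gamma_h\|$ is bounded above and bounded away from zero. Thus (12) implies (13). ∎

*Proof of Theorem 2.* Part (i) follows from (10) and (11).

For (ii), we may assume $\mathcal G_h(T)<\infty$. Take a feasible $g$ in (8) with $\operatorname{Re}g\ge-G$, where $G=\mathcal G_h(T)+1$. The kernel of $[\frac1p\log b_1]_h$ is $-\psi(t/h)\rho_1(t)/(pt)$. Integration by parts shows that (3) holds with $N=e^{ch}$. Apply Proposition 2, and then Lemma 3 with $\nu=1$. ∎

## Appendix D. Proof of Theorem 3

We use two classical theorems.

- **Pick** [21]. If $f(\xi)=\xi+f_2\xi^2+\cdots$ is univalent on the unit disc and $|f|\le R$, then $|f_2|\le2(1-1/R)$. For $R>1$, the value $f_2=2(1-1/R)$ is attained by a real starlike function, which maps onto the disc of radius $R$ with one radial slit.
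- **Nehari** [22, Ch. 6]. Let $\varrho$ be a real-valued finite sum of decaying exponentials, and let $\Gamma$ be the Hankel operator with kernel $\varrho(t+\tau)$. There is a real rational $v\in H^\infty$ such that $\big|\int_0^\infty\varrho(t)e^{\mathrm j\omega t}dt+v(\mathrm j\omega)\big|\le\|\Gamma\|$ for all real $\omega$.

Recall that a normalized holomorphic function on the disc is univalent and starlike exactly when $\operatorname{Re}(\xi f'/f)>0$.

*Proof.* It suffices to argue along sequences $h\to\infty$ on which all the phases in $\varrho_h$ converge. Let $\varrho$ and $\Gamma\ne0$ be the limits of $\varrho_h$ and $\Gamma_h$. Put $L_0=e^{\alpha h}\|\Gamma\|/p$, so that $L_0\sim L^*$. By (C.1),
$$\int_0^h|e^{-\alpha h}\rho_1(h-t)-\varrho(t)|\,dt\to0. \tag{D.1}$$

### Part I: Lower bound

Let $K$ be stabilizing, with finite memory $L_K\le L(h)$. Put $T=L_K+h+c$ and $G=\log(1+\gamma(K))+c$, as in Lemma 2.

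Write $g_K'=\widehat\sigma$. Then $\sigma=\rho_1/p$ on $(0,h)$, and $g_K$ has kernel $-\sigma(t)/t$. By (10) and (11), the operators
$$\mathsf A=TI+\sigma(|\cdot|)*{},\qquad \mathsf B=2GI-\frac{\sigma(|\cdot|)}{|\cdot|}*{}$$
on $\mathcal L^2(\mathbb R)$ are positive semidefinite.

Fix $d>0$ and let $h\ge2d$. For $k\ge0$, let $\mathsf A_k$ and $\mathsf B_k$ be the blocks from $(0,d)$ to $(kh,kh+d)$, regarded as operators on $\mathcal L^2(0,d)$. The diagonal blocks involve only $\rho_1$ on $(0,d)$. Positivity and Cauchy–Schwarz therefore give
$$\|\mathsf A_k\|\le T':=T+c_d,\qquad \|\mathsf B_k\|\le G':=2G+c_d,$$
where $c_d$ does not depend on $h$, $k$ or $K$.

For $k\ge1$, the kernels satisfy $\mathsf A_k(t,\tau)=-(kh+t-\tau)\mathsf B_k(t,\tau)$. Multiplying a kernel by $t-\tau$ amounts to taking a commutator with multiplication by $t-d/2$. Hence
$$\|\mathsf A_k+kh\mathsf B_k\|\le d\|\mathsf B_k\|,\qquad \|\mathsf B_k\|\le\frac{T'}{kh-d}\le\frac{2T'}{kh}. \tag{D.2}$$

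For $\omega\in\mathbb R$, let $\phi(t)=d^{-1/2}e^{\mathrm j\omega t}$ on $(0,d)$. Put $\mathsf a_k=\langle\mathsf A_k\phi,\phi\rangle$ and $\mathsf b_k=\langle\mathsf B_k\phi,\phi\rangle$. Both sequences generate positive semidefinite Toeplitz matrices. For $|\xi|<1$, therefore,
$$T'+2\operatorname{Re}\sum_{k\ge1}\mathsf a_k\xi^k\ge0,\qquad G'+2\operatorname{Re}\sum_{k\ge1}\mathsf b_k\xi^k\ge0.$$
The first inequality shows that
$$f(\xi)=\xi\exp\Big(\frac2{T'}\sum_{k\ge1}\frac{\mathsf a_k}k\xi^k\Big)$$
is starlike. By (D.2), $\sum_{k\ge1}|\mathsf a_k/k+h\mathsf b_k|\le4dT'/h$. The second inequality then gives $\log|f|\le hG'/T'+8d/h$.

Pick's theorem applied to $f_2=2\mathsf a_1/T'$, and (D.2) with $k=1$, give respectively
$$|\mathsf a_1|\le T'\big(1-e^{-hG'/T'-8d/h}\big),\qquad |\mathsf a_1|\le(h+d)G'. \tag{D.3}$$

As a function of $\omega$, $\mathsf a_1$ is the Fourier transform of $\sigma(h+t)(1-|t|/d)_+$. The corresponding convolution operator has norm $\sup_\omega|\mathsf a_1|$. Its block from $(0,\infty)$ to $(-\infty,0)$ is the Hankel operator defined by $p^{-1}\rho_1(h-t)(1-t/d)_+$. By (D.1),
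$$\sup_\omega|\mathsf a_1|\ge(1-\epsilon_d-o(1))L_0,\qquad\text{where }\epsilon_d\to0\text{ as }d\to\infty. \tag{D.4}$$

For each $h$, choose $K$ with $\gamma(K)\le\gamma^*(h,L(h))+1$. Such controllers exist for large $h$, because $\theta<1$. Let $X=\liminf2hG/L_0$.

If $\theta=0$, (D.4) and the second bound in (D.3) give $X\ge1$ on letting $d\to\infty$. If $\theta>0$, take $L_K=L(h)$, so that $T'\sim L_0/\theta$. The first bound in (D.3) then gives $\theta\le1-e^{-\theta X}$. In both cases,
$$\liminf\frac{2h\log(1+\gamma^*(h,L(h)))}{L_0}\ge\varphi(\theta). \tag{D.5}$$

### Part II: Upper bound

Fix $\theta<\theta_1<\theta_2<1$. Let $f$ be Pick's extremal function for $R=1/(1-\theta_2)$, and put
$$q(\xi)=-\frac12\log\frac{f(\theta_1\xi/\theta_2)}{\theta_1\xi/\theta_2},\qquad |\xi|<\theta_2/\theta_1.$$
Starlikeness and the Schwarz lemma give
$$q(\xi)=-\theta_1\xi+O(\xi^2),\qquad \operatorname{Re}\xi q'(\xi)\le\tfrac12,\qquad \operatorname{Re}q\ge-\tfrac12\log R. \tag{D.6}$$

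With $v$ from Nehari's theorem, define
$$Z(s)=\frac{e^{-hs}}{\|\Gamma\|}\Big(\int_0^{h/2}\varrho(t)e^{st}\,dt+v(s)\Big).$$
Then $e^{hs/2}Z\in H^\infty$, so $Z^2\equiv0$. Also
$$\|Z\|_\infty\le1+o(1),\qquad \|Z'+hZ\|_\infty=O(1). \tag{D.7}$$

On $(0,h)$, put
$$k(t)=\frac{\rho_1(t)}{pt}-\frac{e^{\alpha h}}{ph}\varrho(h-t)\,\mathbf 1_{\{t>h/2\}},$$
and extend $k$ by zero. Its $\mathcal L^1$ norm on $(0,h/2)$ is $O(he^{\alpha h/2})$. On $(h/2,h)$, replacing $1/t$ by $1/h$ changes it by $O(e^{\alpha h}/h^2)$ in $\mathcal L^1$. Hence (D.1) gives $\|k\|_1=o(L_0/h)$.

For large $h$, the values of $Z$ lie in a fixed compact subset of the domain of $q$. Define
$$g=\frac{L_0}{\theta_1h}\,q(Z)-\widehat k.$$
Since $q(Z)\equiv-\theta_1Z$, the definition of $k$ gives $g\equiv\frac1p\log b_1$. By (D.6) and (D.7), uniformly on $\mathbb C_+$,
$$\operatorname{Re}g'=-\frac{L_0}{\theta_1}\operatorname{Re}\big(Zq'(Z)\big)+o(L_0)\ge-(1+o(1))\frac{L_0}{2\theta_1},$$
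$$\operatorname{Re}g\ge-(1+o(1))\frac{L_0\log R}{2\theta_1h}.$$
So $g$ is feasible in (8) for some $T\sim L_0/\theta_1$. As $\theta_1>\theta$, we have $T+r+Ch\le L(h)$ for large $h$. Theorem 2(ii) gives
$$\limsup\frac{2h\log(1+\gamma^*(h,L(h)))}{L_0}\le\frac1{\theta_1}\log\frac1{1-\theta_2}.$$

Let $\theta_1\uparrow\theta_2$, and then $\theta_2\downarrow\theta$. Together with (D.5), this proves (15) with $1+\gamma^*$ in place of $\gamma^*$. Since $L_0/h\to\infty$, the two forms are equivalent. ∎
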